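# Convex Ladders: Matching Every Unbiased Private Mechanism under Every Convex Loss with Θ(d) Times the Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ladder functions release a graph statistic under pure differential privacy, without bias and with noise adapted to the input. The best ladder function is known, but this only compares ladders with one another. In this paper, we compare with all unbiased mechanisms. For every vector of $d$ statistics and every $\varepsilon>0$, we construct one unbiased mechanism with budget $O(d\varepsilon)$ that is at least as accurate as every unbiased $\varepsilon$-differentially private mechanism, on every graph and under every convex loss. In the worst case over queries, no budget below $d\varepsilon$ suffices. Our constant is large, and we do not claim that the mechanism is efficient.

For $\varepsilon\le1$ we prove two further results. For counts of a fixed list of subgraphs and even convex losses, no extra budget is needed if the error may be rescaled by a constant. For general queries, budget $\kappa\varepsilon$ suffices to match the $p$-th moment of the error ($1\le p<\infty$) up to a constant exactly when $\kappa\ge\max(1,d/p)$ and $(\kappa,p)\ne(1,d)$.

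**Categories and Subject Descriptors:** H.2.7 [Database Administration]: Security, integrity & protection

**Keywords:** Differential privacy; unbiased estimation; subgraph counting; local sensitivity

## 1. INTRODUCTION

Statistics of a sensitive graph are rarely used one at a time. An analyst who receives counts of edges, stars and triangles will combine them, average them over networks, or fit a model to them. The data owner seldom knows which errors will matter. It is therefore desirable to publish an answer that has no systematic bias and is accurate under many measures of loss.

The ladder framework of Zhang, Cormode, Procopiuc, Srivastava and Xiao [18] gives unbiased private answers to a single counting query. Its main results are that every *ladder function* yields an $\varepsilon$-differentially private mechanism, and that local sensitivity at distance $t$ is the smallest ladder function. This leaves open whether some other unbiased mechanism is much better on the graph at hand.

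Classical statistics suggests what to aim for. Under the hypotheses of the Lehmann–Scheffé theorem [14], one unbiased estimator is best at every parameter and for every convex loss. We determine, up to an absolute constant, the extra privacy budget at which such a statement holds for every query.

### 1.1 Our Contributions

Let $f$ map graphs to $\mathbb R^d$. We seek a solution that meets four requirements:

1. It is purely differentially private and exactly unbiased.
2. It applies to every query, with no assumption on how sensitivity grows.
3. It competes on each graph with every unbiased $\varepsilon$-differentially private mechanism, even one designed for that graph.
4. It does not depend on the loss.

Our main result meets all four.

**MAIN THEOREM.** *There is an absolute constant $C$ with the following property. For every $f:\mathcal G_n\to\mathbb R^d$ and $\varepsilon>0$, there is an unbiased $Cd\varepsilon$-differentially private mechanism $\mathcal A$ such that*
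$$\mathbb E\,\ell(\mathcal A(g))\le\mathbb E\,\ell(\mathcal B(g))$$
*for every graph $g$, every convex $\ell:\mathbb R^d\to\mathbb R$ and every unbiased $\varepsilon$-differentially private $\mathcal B$. For each $d$ and $\varepsilon$, the statement is false if $Cd$ is replaced by a number smaller than $d$.*

For $\varepsilon\le1$, we also study what a constant factor in the error buys.

- For a fixed list of subgraph counts and even convex losses, budget $\varepsilon$ itself suffices. The factor is independent of $n$, $\varepsilon$ and the loss (Theorem 5.1).
- For general queries and the $p$-th moment of the error, we find the exact budget required (Theorem 6.2). Budget $\varepsilon$ suffices if and only if $p>d$. For mean squared error it thus fails already for two statistics, and for $d\ge3$ the least sufficient budget is $d\varepsilon/2$.

**Outline of the Development.** We replace the width of a rung by a convex body that records the sensitivity of $f$ in each direction. We take heavy-tailed noise shaped by this body and discount its density by $e^{-\varepsilon}$ per rung. This removes some mass and shifts the mean. Both defects are exponentially small in $d$, so they can be repaired near the true answer at little cost in privacy (Section 3). We then show that the loss of any output on rung $t$ is at most $2e^{\varepsilon t}$ times the expected loss of any competitor. The discount cancels this growth (Section 4). Section 5 treats subgraph counts, and Section 6 gives a second mechanism that attains the exact budgets for moments.

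### 1.2 Previous Work on Instance-Specific Noise

Nissim et al. [17] introduce smooth sensitivity, and Bun and Steinke [4] and Hladík and Tětek [12] improve its noise distributions. Under pure privacy these distributions have polynomial tails. The ladder mechanism [18] has lighter tails, but its support is still unbounded. Some unbiased competitors have bounded support, and a convex loss can vanish on that support. Hence neither approach satisfies the Main Theorem at any budget.

The closest work is that of Asi and Duchi [1, 2]. We adopt their criterion of matching all unbiased mechanisms with a multiple of the budget. For real-valued queries, the multiple in [1] is logarithmic in the data size in general, nearly doubly logarithmic for sample-monotone queries, and constant under further conditions. For vectors, [2] obtains near-optimality under additional assumptions. Their inverse sensitivity mechanism, refined by Durfee [7], is biased in general.

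Our multiple depends only on $d$, and our mechanism is itself unbiased. In [1] the meaning of "unbiased" varies with the loss. It agrees with ours for squared error.

## 2. PRELIMINARIES

Table 1 collects the main notation.

**Table 1: Table of notation**

| Notation | Description |
|---|---|
| $\mathcal G_n$ | simple graphs on $n$ labelled nodes |
| $f$, $d$ | the query and its dimension |
| $\mathrm{dist}(g,h)$ | number of edges in which $g$ and $h$ differ |
| $\varepsilon$, $\lambda$ | the competitor's budget, and $\lambda=e^\varepsilon$ |
| $I_t(g)$ | a ladder function |
| $U(g)$, $t_g(y)$ | a ladder body, and the rung of output $y$ |

### 2.1 Differential Privacy

Graphs at distance at most 1 are *neighbors*.

**DEFINITION 2.1 ([8]).** *A mechanism $\mathcal B$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\Pr[\mathcal B(g)\in S]\le e^\varepsilon\Pr[\mathcal B(g')\in S]$ for all neighbors $g,g'$ and all measurable $S$.*

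Iterating the definition gives, for every nonnegative measurable $\psi$,
$$\mathbb E\,\psi(\mathcal B(h))\le\lambda^{\mathrm{dist}(g,h)}\,\mathbb E\,\psi(\mathcal B(g)).\tag{1}$$
We call $\mathcal B$ *unbiased* if $\mathbb E\,\mathcal B(g)=f(g)$ for every $g$. A constant query can be released exactly, so we assume that $f$ is not constant.

### 2.2 Local Sensitivity

Fix a norm on $\mathbb R^d$. The local sensitivity $LS(g)$ is the maximum of $\|f(g)-f(g')\|$ over neighbors $g'$ of $g$. Its maximum over graphs within distance $t$ of $g$ is $LS(g,t)$ [17].

**DEFINITION 2.2 (LADDER FUNCTION [18]).** *$I_t(g)$ is a ladder function if $LS(g)\le I_0(g)$ and $I_t(g')\le I_{t+1}(g)$ for all neighbors $g,g'$ and all integers $t\ge0$.*

Taking $g'=g$ shows that $I_t(g)$ is nondecreasing in $t$. By Theorem 4.1 of [18], whose proof applies to any norm, $LS(g,t)$ is the pointwise smallest ladder function.

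## 3. OVERVIEW OF SOLUTION

In Sections 3–5 we assume that the values of $f$ affinely span $\mathbb R^d$. Otherwise we run the construction inside their affine span, which only lowers the budget.

Suppose that each graph $g$ has a convex body $U(g)=-U(g)$ with the following two properties. We call such a family a *ladder body*, and construct one in Section 4.

**PROPERTY 3.1 (REACH).** *$f(g')-f(g)\in(\lambda-1)U(g)$ for all neighbors $g,g'$.*

**PROPERTY 3.2 (SLOW CHANGE).** *$U(g')\subseteq\lambda U(g)$ for all neighbors $g,g'$.*

### 3.1 Building a Solution Distribution

Put $s=2^{13}$ and $\delta=(2/s)^d$. Let $N_g$ be the norm with unit ball $U(g)/s$, let $V_g$ be the volume of that ball, and write $R_g(y)=N_g(y-f(g))$. We start from the density
$$P_g(y)=\binom{3d}{d}\frac{(1+R_g(y))^{-(3d+1)}}{V_g}.$$
This combines the heavy tails of [17] with the norm-shaped noise of Hardt and Talwar [10].

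Integration in polar coordinates shows that $P_g$ has mass 1 and that $\int R_g^jP_g=\mathrm B(d+j,2d+1-j)/\mathrm B(d,2d+1)$ for $0\le j\le 2d$, where $\mathrm B$ is the beta function. This ratio is $1/2$ for $j=1$ and $1$ for $j=d+1$. Hence
$$\int R_gP_g=\frac12,\qquad \int_{R_g\ge s/2}P_g\le\int_{R_g\ge s/2}R_gP_g\le\delta.\tag{2}$$
By symmetry, $P_g$ has mean $f(g)$.

The *rung* of an output $y$ is
$$t_g(y)=\min\{\mathrm{dist}(g,h):y\in f(h)+U(h)\},$$
with $\min\emptyset=\infty$. This is the inverse sensitivity score of [1], with a tolerance that depends on $h$. For neighboring inputs, the rungs of $y$ differ by at most 1 or are both infinite. Also, $t_g(y)=0$ exactly when $R_g(y)\le s$. The discounted density is
$$Q_g(y)=P_g(y)\,\lambda^{-t_g(y)}.$$

### 3.2 Restoring the Mass and the Mean

The discount removes the mass and first moment
$$\mu_g=\int(P_g-Q_g),\qquad v_g=\int(y-f(g))\,(P_g-Q_g)(y)\,dy.$$
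By (2), $0\le\mu_g\le\delta$ and $N_g(v_g)\le\delta$. For $x\in\mathbb R^d$, the function
$$\beta_{g,x}(y)=\frac{d+1}{V_g}\bigl(1-N_g(y-x)\bigr)_+$$
is a probability density with mean $x$. Set $x_g=f(g)+v_g/\delta$ and define
$$c_g=\delta\,\beta_{g,x_g}-(\delta-\mu_g)\,\beta_{g,f(g)},\qquad \pi_g=Q_g+c_g.$$

**LEMMA 3.1.** *$\pi_g$ is a probability density with mean $f(g)$, and $\frac12Q_g\le\pi_g\le\frac32Q_g$.*

PROOF. The correction $c_g$ has mass $\mu_g$ and first moment $v_g$ about $f(g)$. So $\pi_g$ has mass 1 and mean $f(g)$.

The correction vanishes unless $R_g\le2$. In that region, using $\binom{3d}d\ge3^d$,
$$Q_g=P_g\ge 27^{-d}/V_g.\tag{3}$$
Both terms of $c_g$ lie between 0 and $\delta(d+1)/V_g$. Thus $|c_g|\le\eta Q_g$, where
$$\eta=\delta(d+1)27^d\le(108/s)^d<1/64.\qquad\square$$

The *convex ladder mechanism* outputs a sample from $\pi_g$.

**Privacy guarantee.** The next theorem is proved in Appendix B. We have not optimized its constant.

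**THEOREM 3.1.** *For every ladder body, the convex ladder mechanism is unbiased and $Cd\varepsilon$-DP, with $C=2^{18}$.*

## 4. LADDER BODIES

We now choose the body. Define
$$U^*(g)=\operatorname{conv}\left\{\pm\lambda^{-\mathrm{dist}(g,h)}\,\frac{f(h')-f(h)}{\lambda-1}:\ h,h'\text{ neighbors}\right\}.$$
Its support function in direction $w$ is the $\varepsilon$-smooth sensitivity [17] of $\langle w,f\rangle$, divided by $\lambda-1$.

**THEOREM 4.1.** *$U^*$ is a ladder body, and $U^*(g)\subseteq U(g)$ for every ladder body $U$ and graph $g$.*

PROOF. The generators span $\mathbb R^d$, so $U^*(g)$ is a symmetric convex body. Taking $h=g$ gives Property 3.1, and the triangle inequality gives Property 3.2. For any ladder body $U$, the two properties give
$$\frac{f(h')-f(h)}{\lambda-1}\in U(h)\subseteq\lambda^{\mathrm{dist}(g,h)}U(g).$$
So $U(g)$ contains every generator of $U^*(g)$. □

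### 4.1 What Every Unbiased Mechanism Must Pay

The body $U^*$ constrains all unbiased mechanisms, whether or not they use ladders. We show this with likelihood ratios, in the manner of the Chapman–Robbins bound [5].

**LEMMA 4.1.** *Let $\mathcal B$ be unbiased and $\varepsilon$-DP. For every graph $h$ and $u\in U^*(h)$ there is a function $\varphi$ with*
$$|\varphi|\le1,\qquad\mathbb E\,\varphi(\mathcal B(h))=0,\qquad\mathbb E\bigl[\mathcal B(h)\,\varphi(\mathcal B(h))\bigr]=u.$$

PROOF. The vectors with such a representation form a symmetric convex set, so it suffices to treat one generator. Let it come from neighbors $h_1,h_2$, with $j=\mathrm{dist}(h,h_1)$. Let $L_1,L_2$ be the densities of $\mathcal B(h_1),\mathcal B(h_2)$ with respect to the law of $\mathcal B(h)$. Privacy gives $L_1\le\lambda^j$ and $|L_2-L_1|\le(\lambda-1)L_1$. Hence
$$\varphi=\lambda^{-j}\,\frac{L_2-L_1}{\lambda-1}$$
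is bounded by 1 and has mean zero. By unbiasedness, $\mathbb E[\mathcal B(h)\varphi(\mathcal B(h))]=\lambda^{-j}(f(h_2)-f(h_1))/(\lambda-1)$. □

**LEMMA 4.2.** *Let $\mathcal B$ be unbiased and $\varepsilon$-DP, let $\ell\ge0$ be convex, and put $L=\mathbb E\,\ell(\mathcal B(g)-f(g))$. For every $h$ and $u\in U^*(h)$,*
$$\ell\bigl(f(h)+u-f(g)\bigr)\le2\lambda^{\mathrm{dist}(g,h)}L.$$

PROOF. Take $\varphi$ from Lemma 4.1. Reweighting the law of $\mathcal B(h)$ by $1+\varphi\in[0,2]$ gives a probability distribution with mean $f(h)+u$. By Jensen's inequality, the left side is at most $2\,\mathbb E\,\ell(\mathcal B(h)-f(g))$. Now apply (1). □

### 4.2 Optimality under Every Convex Loss

**THEOREM 4.2.** *Let $\mathcal A$ be the convex ladder mechanism for $U^*$, which is $Cd\varepsilon$-DP. Then $\mathbb E\,\ell(\mathcal A(g))\le\mathbb E\,\ell(\mathcal B(g))$ for every graph $g$, every convex $\ell:\mathbb R^d\to\mathbb R$ and every unbiased $\varepsilon$-DP mechanism $\mathcal B$.*

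PROOF. Both mechanisms have mean $f(g)$. We may therefore subtract from $\ell$ an affine function that supports it at $f(g)$, and regard $\ell$ as a function of the error. Then $\ell\ge0$ and $\ell(0)=0$. Let $L=\mathbb E\,\ell(\mathcal B(g)-f(g))$, which we may assume finite. We claim that every output $y$ satisfies
$$\lambda^{-t_g(y)}\,\ell(y-f(g))\le2L\,R_g(y)/s.\tag{4}$$

*Special case, the center:* $t_g(y)=0$. Here $y-f(g)=(R_g(y)/s)\,u$ for some $u\in U^*(g)$, and $R_g(y)/s\le1$. Lemma 4.2 with $h=g$ gives $\ell(u)\le2L$. Convexity and $\ell(0)=0$ give (4).

*General case:* $t_g(y)\ge1$. If the rung is finite, Lemma 4.2 bounds the left side by $2L$, and $R_g(y)>s$. If it is infinite, the left side is zero.

By Lemma 3.1, (4) and (2),
$$\mathbb E\,\ell(\mathcal A(g)-f(g))\le\frac32\cdot\frac{2L}s\int R_gP_g\le L.\qquad\square$$

Theorems 3.1 and 4.2 prove the positive part of the Main Theorem. They also say something about biased mechanisms. Any $\varepsilon$-DP mechanism with finite means is unbiased for its own mean function. It is therefore dominated, in the same sense, by a convex ladder mechanism with the same bias.

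### 4.3 The Extra Budget Is Necessary

Write $\mathrm{err}_p(\mathcal A,g)=(\mathbb E\|\mathcal A(g)-f(g)\|^p)^{1/p}$.

**THEOREM 4.3.** *Fix $d$, a norm on $\mathbb R^d$, $1\le p<\infty$, and $\varepsilon,\kappa>0$. Suppose that $\kappa<\max(1,d/p)$ or $(\kappa,p)=(1,d)$. Then for every $\Gamma$ there are $n$ and $f:\mathcal G_n\to\mathbb R^d$ with the following property. For every $\kappa\varepsilon$-DP mechanism $\mathcal A$, biased or not, there are a graph $g$ and an unbiased $\varepsilon$-DP mechanism $\mathcal B$ such that*
$$\mathrm{err}_p(\mathcal A,g)>\Gamma\cdot\mathrm{err}_p(\mathcal B,g).$$

The proof is in Appendix A. The case $p=1$ completes the Main Theorem.

## 5. APPLICATIONS

We return to subgraph counts, such as those of triangles, stars, cliques and $k$-triangles. Their sensitivity grows only polynomially with distance. This lets us exchange the extra budget for a constant factor in the error.

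**LEMMA 5.1.** *Let the coordinates of $\phi:\mathcal G_n\to\mathbb R^d$ be polynomials of degree at most $k$ in the edge indicators. Let $W=-W$ be convex and let $q\ge1$ be an integer. If $\phi(h)\in W$ whenever $\mathrm{dist}(g,h)\le kq$, then $\phi(h)\in(1+2m/q)^kW$ whenever $\mathrm{dist}(g,h)=m$.*

PROOF. We may assume $m>kq$. Following Minsky and Papert [15], let $\psi(j)$ be the average of $\phi$ over the graphs obtained from $g$ by making $j$ of the $m$ edits that lead to $h$. A given set of $i$ edits is included with probability $\binom ji/\binom mi$. So $\psi$ is a polynomial of degree at most $k$.

We have $\psi(m)=\phi(h)$, and $\psi(0),\psi(q),\dots,\psi(kq)\in W$. For these nodes, the absolute values of the Lagrange coefficients at $m$ sum to at most
$$\sum_{i=0}^k\frac{(m/q)^k}{i!\,(k-i)!}\le(2m/q)^k.\qquad\square$$

**THEOREM 5.1.** *For all $d,k\ge1$ there is a constant $\Gamma=\Gamma(d,k)$ with the following property. Let $f$ list the counts of $d$ patterns with at most $k$ edges each, and let $0<\varepsilon\le1$. There is an unbiased $\varepsilon$-DP mechanism $\mathcal A$ such that*
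$$\mathbb E\,\ell\!\left(\frac{\mathcal A(g)-f(g)}\Gamma\right)\le\mathbb E\,\ell\bigl(\mathcal B(g)-f(g)\bigr)$$
*for every graph $g$, every even convex $\ell$ and every unbiased $\varepsilon$-DP mechanism $\mathcal B$.*

PROOF. Build the mechanism of Theorem 4.2 with $\varepsilon'=\varepsilon/(Cd)$ in place of $\varepsilon$. It is unbiased and $\varepsilon$-DP. Assume that $\ell(0)=0$, so that $\ell\ge0$, and that the right side $L$ is finite. Fix an output $y$ on a finite rung $t$, and put
$$W=\{z:\ell(z)\le e^{\varepsilon't}L\},\qquad q=\left\lceil\frac{1+\varepsilon't}{k\varepsilon}\right\rceil,\qquad c=2e^{k+1}.$$
The set $W$ is symmetric and convex, and $2\lambda^{kq}\le ce^{\varepsilon't}$.

*Graphs near $g$.* Let $D_{ab}(h)$ be the value of $f$ with edge $ab$ added to $h$, minus its value with that edge removed. Suppose that $\mathrm{dist}(g,h)\le kq$. Lemma 4.2 at budget $\varepsilon$, together with $\ell(z/c)\le\ell(z)/c$, places both points
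$$f(h)-f(g)\pm D_{ab}(h)/(\lambda-1)$$
in $cW$. Take half their sum and half their difference, and use $\lambda-1\le2\varepsilon$. This gives
$$f(h)-f(g)\in cW,\qquad D_{ab}(h)\in2c\varepsilon W.$$

*Extrapolation.* Both left sides are polynomials in $h$ of degree at most $k$. For $j\ge0$ we have $(t+j)/q\le kCd(1+\varepsilon'j)$. By Lemma 5.1, both inclusions extend to distance $t+j$ at the cost of a factor $(3kCd)^k(1+\varepsilon'j)^k$.

*The output $y$.* We can write $y=f(h)+u$ with $\mathrm{dist}(g,h)=t$. Here $u$ is a convex combination of vectors $\pm e^{-\varepsilon'j}D_{ab}(h_1)/(e^{\varepsilon'}-1)$ with $\mathrm{dist}(h,h_1)=j$. Since $e^{\varepsilon'}-1\ge\varepsilon'$ and $(1+x)^ke^{-x}\le k^k$ for $x\ge0$, we obtain
$$y-f(g)\in\Gamma_1W,\qquad\text{where }\Gamma_1=3cCd\,(3k^2Cd)^k.$$
With $\Gamma=2\Gamma_1$, this gives $\ell((y-f(g))/\Gamma)\le e^{\varepsilon't}L/2$. Integrating against $\pi_g\le\frac32P_ge^{-\varepsilon't_g}$ finishes the proof. □

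For example, the losses $\ell(z)=\langle w,z\rangle^2$ give $\operatorname{Cov}\mathcal A(g)\preceq\Gamma^2\operatorname{Cov}\mathcal B(g)$. A single release is thus within a constant of the best unbiased one for every linear combination of the counts.

## 6. THE EXACT BUDGET FOR MOMENTS

For a fixed norm and moment, and $\varepsilon\le1$, Theorem 4.3 is sharp. Showing this requires a mechanism that loses none of its budget to normalization, whereas the analysis in [18] reserves half of it for that purpose. We normalize by capping the density.

### 6.1 Flat-Top Ladders

Let $I_t(g)$ be a bounded ladder function, let $\alpha>0$ be the budget, and put $a=e^{\alpha/d}$. Scale volume so that the unit ball has volume 1. Omitting the argument $g$, define
$$J_t=\max_{j\ge0}a^{-j}I_{t+j},\qquad\rho_t=\sum_{i<t}J_i,\qquad b_t=\rho_t+\frac{J_t}{1-1/a},$$
$$\Psi_g(r)=\max_{t\ge0}\,a^t(r-\rho_t).$$
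The *flat-top mechanism* outputs $f(g)+Z$, where $Z$ has density
$$\max\{\sigma(g),\Psi_g(\|z\|)\}^{-d}$$
and $\sigma(g)$ is chosen to make the total mass 1.

**THEOREM 6.1.** *For every bounded ladder function, the flat-top mechanism is well defined, unbiased and $\alpha$-DP. For every $t\ge0$,*
$$\Pr\bigl[\|Z\|>4b_t\bigr]\le e^{-\alpha t}.$$

PROOF. From the definitions, $0<J_t\le J_{t+1}\le aJ_t$, and $J_t(g')\le J_{t+1}(g)$ for neighbors. Term $t+1$ in $\Psi_g(r)$ is at least term $t$ exactly when $r\ge b_t$, and $b_t$ increases to infinity. So $\Psi_g(r)=r$ for $r\le b_0$, while for $r\ge b_0$ the maximum is attained at some $t\ge1$.

*Tails.* For $j\ge1$ we have $\rho_{t+j}\le\rho_t+J_ta^j/(a-1)\le a^{j-1}b_t$. Given $r\ge2b_t$, choose $j\ge1$ with $2a^{j-1}b_t\le r<2a^jb_t$. Then
$$\Psi_g(r)\ge a^{t+j}r/2\ge a^tr^2/(4b_t).$$
The mass outside radius $4b_t$ is therefore at most
$$e^{-\alpha t}(4b_t)^d\int_{4b_t}^\infty d\,r^{-d-1}\,\mathrm dr=e^{-\alpha t}.$$

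*The cap.* Let $F_g(\sigma)=\int\max\{\sigma,\Psi_g(\|z\|)\}^{-d}\,\mathrm dz$. For $\sigma>0$ this is finite and continuous, and it decreases strictly to 0. Since $F_g(b_0)\ge1$, there is a unique $\sigma(g)\ge b_0(g)$ with $F_g(\sigma(g))=1$. As $b_t=O(t)$, the tail bound shows that $Z$ is integrable. It is symmetric, so the mechanism is unbiased.

*Privacy.* For neighbors, $\rho_t(g')\le a\rho_t(g)$, so $\Psi_{g'}(ar)\ge a\Psi_g(r)$. Rescaling the integral gives $F_{g'}(a\sigma)\le F_g(\sigma)$. Hence $\sigma(g')\le a\sigma(g)$, and by symmetry $\sigma(g)\le a\sigma(g')$.

Let an output lie at distances $r$ and $r'$ from $f(g)$ and $f(g')$, so that $r'\ge r-J_0(g)$. If $r<b_0(g)$, then $\Psi_g(r)\le\sigma(g)$. Otherwise the maximum in $\Psi_g(r)$ is attained at some $t\ge1$. Using $\rho_t(g)\ge J_0(g)+\rho_{t-1}(g')$,
$$\Psi_g(r)=a^t(r-\rho_t(g))\le a^t(r'-\rho_{t-1}(g'))\le a\Psi_{g'}(r').$$
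In both cases $\max\{\sigma(g),\Psi_g(r)\}\le a\max\{\sigma(g'),\Psi_{g'}(r')\}$. The densities thus differ by a factor of at most $a^d=e^\alpha$. □

**Sampling.** Let $d=1$ and suppose, as in [18], that $I_t$ is constant for $t\ge M$. Before capping, the region $b_{t-1}<|z|\le b_t$ has mass $e^{-\alpha t}(\alpha+\ln(J_t/J_{t-1}))$, and within it $\ln(|z|-\rho_t)$ is uniform. These masses form a geometric sequence for $t>M$. Given the ladder, sampling therefore takes $O(M)$ operations on real numbers and the solution of one monotone equation for $\sigma(g)$.

Every ladder in [18] can be used here. The optimality below requires $LS(g,t)$, which is computable in polynomial time for triangles and stars [13, 17].

### 6.2 The Threshold

**THEOREM 6.2.** *Fix $d$, a norm on $\mathbb R^d$, $1\le p<\infty$, $0<\varepsilon\le1$ and $\kappa>0$. The following are equivalent.*

*(a) There is a constant $\Gamma$ such that, for every $n$, every $f:\mathcal G_n\to\mathbb R^d$ has an unbiased $\kappa\varepsilon$-DP mechanism $\mathcal A$ with $\mathrm{err}_p(\mathcal A,g)\le\Gamma\,\mathrm{err}_p(\mathcal B,g)$ for all $g$ and all unbiased $\varepsilon$-DP $\mathcal B$.*

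*(b) $\kappa\ge\max(1,d/p)$ and $(\kappa,p)\ne(1,d)$.*

*Under (b), the flat-top mechanism with $I_t=LS(g,t)$ and $\alpha=\kappa\varepsilon$ achieves*
$$\Gamma=8e(p+2d)\cdot\begin{cases}\left(\frac\kappa{\kappa-1}\right)^{1/p}&\text{if }\kappa>1,\\[4pt]\frac p{p-1}\left(\frac p{p-d}\right)^{1/p}&\text{if }\kappa=1.\end{cases}$$

PROOF. Theorem 4.3 shows that (a) implies (b). Assume (b), and put $X=\|\mathcal B(g)-f(g)\|$ and $L=\mathrm{err}_p(\mathcal B,g)$. Write $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

Let $T$ be geometric, with $\Pr[T\ge t]=e^{-\alpha t}$ for integers $t\ge0$. By Theorem 6.1, $\|Z\|$ is stochastically dominated by $4b_{T+1}$. Also $1/(1-1/a)\le1+d/\alpha\le2d/\varepsilon$. Thus
$$\mathrm{err}_p(\mathcal A,g)\le4\|b_{T+1}\|_p,\qquad b_t\le\rho_t+2dJ_t/\varepsilon.\tag{5}$$

Put $S_t=I_t/(\lambda-1)$, so that $I_t\le2\varepsilon S_t$. Choose $h_t$ within distance $t$ of $g$ with $LS(h_t)=I_t$. The function $\varphi$ in Lemma 4.1 is bounded by 1 and has mean zero, so
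$$S_t\le\mathbb E\|\mathcal B(h_t)-f(g)\|.\tag{6}$$

*Case 1: $\kappa>1$ and $\kappa p\ge d$.* By (6), Jensen's inequality and (1), $I_t\le2\varepsilon L\lambda^{t/p}$. Since $a\ge\lambda^{1/p}$, the same bound holds for $J_t$. Summing gives $b_t\le2(p+2d)L\lambda^{t/p}$. The claim follows from (5) and
$$\mathbb E\,\lambda^T=\frac{1-\lambda^{-\kappa}}{1-\lambda^{1-\kappa}}\le\frac\kappa{\kappa-1},$$
where the inequality uses the concavity of $1-e^{-x}$.

*Case 2: $\kappa=1$ and $p>d$.* For any nonnegative sequence, $\mathbb E\,x_{T+j}\le\lambda^j\,\mathbb E\,x_T$. In particular $\|b_{T+1}\|_p\le e\|b_T\|_p$.

Write $\rho_T=\sum_{j\ge1}J_{T-j}\mathbf 1[T\ge j]$. By memorylessness, the $j$-th term has norm $\lambda^{-j/p}\|J_T\|_p$. Hence $\|\rho_T\|_p\le(p/\varepsilon)\|J_T\|_p$.

Since $I_t$ is nondecreasing, $J_t^p\le(1-a^{-p})\sum_{j\ge0}a^{-pj}I_{t+j}^p$. Therefore
$$\mathbb E\,J_T^p\le\frac{1-a^{-p}}{1-\lambda a^{-p}}\,\mathbb E\,I_T^p\le\frac p{p-d}\,\mathbb E\,I_T^p.$$
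Combining these bounds with (5),
$$\mathrm{err}_p(\mathcal A,g)\le8e(p+2d)\left(\frac p{p-d}\right)^{1/p}\|S_T\|_p.\tag{7}$$

It remains to show $\|S_T\|_p\le\frac p{p-1}L$. We follow the standard proof of Doob's maximal inequality. By (1) and (6), $\mathbb E(X-x)_+\ge\lambda^{-t}(S_t-x)$ for all $x$ and $t$. Put $\theta=1-1/p$. For $v>0$, take $x=\theta v$ and the first $t$ with $S_t\ge v$. This gives
$$\mathbb E(X-\theta v)_+\ge(1-\theta)\,v\,\Pr[S_T\ge v],$$
which is trivial if no such $t$ exists. Multiplying by $v^{p-2}$ and integrating over $v>0$ yields
$$\frac{\theta^{1-p}}{p(p-1)}\,\mathbb E\,X^p\ge\frac{1-\theta}p\,\mathbb E\,S_T^p.$$
This says that $L\ge\theta\|S_T\|_p$. □

The mechanism of [18] does not have this guarantee. Let $f$ indicate whether a graph has more than $u$ edges, let $g$ be empty, and fix $\varepsilon\le1$ and $p>1$. Then $LS(g,t)$ is 0 for $t<u$ and 1 afterwards. The mechanism of [18] errs by at least 1 with probability $\Omega(e^{-\varepsilon u/2})$. By (7), the flat-top mechanism with the same budget has $p$-th moment $O(e^{-\varepsilon u})$.

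## 7. RELATED WORK

Ghosh et al. [9] show that, for a count of records, one mechanism is optimal for a broad class of Bayesian users after post-processing. Brenner and Nissim [3] show that this fails for sums and histograms. Our setting differs in that competitors are unbiased and we allow a larger budget.

Unbiasedness has also been studied for particular problems. Nikolov and Tang [16] prove that Gaussian noise is nearly optimal for unbiased mean estimation under relaxed notions of privacy. Hillebrand et al. [11] identify the minimum-variance unbiased estimator among post-processings of the discrete Laplace mechanism.

For conjunctive queries and constant $\varepsilon$, Dong and Yi [6] give a polynomial-time mechanism that is neighborhood optimal. Their competitor may be biased, but is judged on its worst input near the given one. Ours must be unbiased, and is judged on the given input itself.

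## 8. CONCLUDING REMARKS

With convex bodies in place of rung widths, a single ladder mechanism is at least as accurate as all unbiased $\varepsilon$-DP mechanisms, on every graph and under every convex loss. The price is a factor $O(d)$ in the budget, and a factor $d$ is necessary for some queries.

Two questions remain. The constant $C$ is too large for practice, and we do not know its best value. The convex ladder mechanism is also defined by ranging over all graphs, so it is natural to ask for which subgraph counts its guarantee can be achieved in polynomial time.

## 9. REFERENCES

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[3] H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. In *FOCS*, 2010.

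[4] M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In *NeurIPS*, 2019.

[5] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 22, 1951.

[6] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. In *PODS*, 2022.

[7] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[9] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. In *STOC*, 2009.

[10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[11] Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

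[12] R. Hladík and J. Tětek. Smooth sensitivity revisited: Towards optimality. arXiv:2407.05067, 2024.

[13] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *TODS*, 39(3), 2014.

[14] E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 10, 1950.

[15] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[16] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *ITCS*, 2024.

[17] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[18] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In *SIGMOD*, 2015.

## APPENDIX

## A. PROOF OF THEOREM 4.3

We apply a packing argument, as in [10], at many scales. All norms on $\mathbb R^d$ are equivalent, so we may use the maximum norm.

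**The query.** Let $u$ be a large integer, and put
$$\alpha=\kappa\varepsilon,\qquad r_j=\tfrac16e^{-\alpha j/d},\qquad m=\lceil1/r_u\rceil.$$
For each point $v$ of the grid $\{0,1/m,\dots,(m-1)/m\}^d$, choose a graph $g_v$ with $u$ edges. Take $n$ large enough that these graphs can be pairwise edge-disjoint. They are then at distance $2u$ from one another. Set $f(g)=v$ if $\mathrm{dist}(g,g_v)\le u-1$, and $f(g)=0$ if there is no such $v$.

**The competitors.** Fix $v$, and put
$$\theta=\tanh(\varepsilon/2),\qquad w(g)=\exp\bigl(-\varepsilon\,(u-1-\mathrm{dist}(g,g_v))_+\bigr).$$
For each coordinate vector $\mathbf e_i$, the mechanism $\mathcal B_v$ outputs $v\pm(2d/\theta)\mathbf e_i$ with probability
$$\frac{w(g)}{4d}\bigl(1\pm\theta(f_i(g)-v_i)\bigr).$$
With the remaining probability $1-w(g)/2$, it outputs $v$. Its mean is $v+w(g)(f(g)-v)$. This equals $f(g)$, because $w(g)=1$ whenever $f(g)\ne v$.

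For privacy, there are two kinds of neighboring pairs.

- Both graphs are at distance at least $u-1$ from $g_v$. Then $w=1$ on both, and all probability ratios are at most $(1+\theta)/(1-\theta)=e^\varepsilon$.
- Both are at distance at most $u-1$. Then $f=v$ on both and $w$ changes by a factor of at most $e^\varepsilon$. The quantity $1-w/2$ changes by a factor of at most $2-e^{-\varepsilon}\le e^\varepsilon$.

So $\mathcal B_v$ is unbiased and $\varepsilon$-DP, and
$$\mathrm{err}_p(\mathcal B_v,g_v)^p=\tfrac12(2d/\theta)^pe^{-\varepsilon(u-1)}.\tag{8}$$

**The lower bound.** Let $\mathcal A$ be $\alpha$-DP, let $v$ be a uniformly random grid point, and let $0\le j\le u$. Since $r_jm\ge1$, any point is within distance $r_j$ of at most $(3r_jm)^d$ grid points. On the empty graph, therefore,
$$\Pr\bigl[\|\mathcal A(\emptyset)-v\|<r_j\bigr]\le(3r_j)^d\le\tfrac12e^{-\alpha j}.$$
Replace the input by a fixed $j$-edge subgraph of $g_v$. By privacy, the probability is now at most $1/2$. Applying privacy to the complementary event over the remaining $u-j$ edges gives
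$$\Pr\bigl[\|\mathcal A(g_v)-v\|\ge r_j\bigr]\ge\tfrac12e^{-\alpha(u-j)}.$$
Summing over scales,
$$\mathbb E_v\,\mathrm{err}_p(\mathcal A,g_v)^p\ge\frac12\sum_{j=0}^u(r_j^p-r_{j+1}^p)\,e^{-\alpha(u-j)}=c\,e^{-\alpha u}\sum_{j=0}^ue^{\alpha j(1-p/d)},\tag{9}$$
where $c>0$ does not depend on $u$.

Now divide (9) by (8).

- If $\kappa<1$, the term $j=0$ gives $\Omega(e^{(1-\kappa)\varepsilon u})$.
- If $\kappa<d/p$, the term $j=u$ gives $\Omega(e^{(1-\kappa p/d)\varepsilon u})$.
- If $\kappa=1$ and $p=d$, the sum gives $\Omega(u)$.

In each case the ratio exceeds $\Gamma^p$ for large $u$, uniformly in $\mathcal A$. Some $v$ attains at least the average in (9), and we take $g=g_v$ and $\mathcal B=\mathcal B_v$. □

## B. PROOF OF THEOREM 3.1

Unbiasedness is part of Lemma 3.1. Let $g,g'$ be neighbors.

**The discounted density.** By Property 3.2, the norms $N_g,N_{g'}$ differ by a factor of at most $\lambda$, and the volumes $V_g,V_{g'}$ by at most $\lambda^d$. By Property 3.1, $f(g')-f(g)$ has length at most $s(\lambda-1)$ in either norm. Hence
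$$1+R_{g'}\le1+\lambda R_g+s(\lambda-1)\le\lambda^s(1+R_g),\tag{10}$$
and the same holds with $g$ and $g'$ exchanged. So both $P$ and $Q$ change pointwise by a factor of at most
$$\Lambda=\lambda^{s(3d+1)+d+1}.$$
We show that $\pi_{g'}\le\Lambda^4\pi_g$. This suffices, since $4(s(3d+1)+d+1)\le2^{18}d$.

If $\Lambda\ge2$, Lemma 3.1 gives $\pi_{g'}\le3\Lambda\pi_g\le\Lambda^4\pi_g$. So assume $\Lambda<2$, and put $\xi=\Lambda-1$. Note that $s(\lambda-1)\le\xi$ and $\lambda^d-1\le\xi$.

**The removed mass and moment.** We have $\lambda^s\le\Lambda^{1/4}<1.2$. By (10), $R_g(y)<s/2$ implies $R_{g'}(y)\le s$, so neither density is discounted at such a point. It follows that
$$\bigl|(P_g-Q_g)-(P_{g'}-Q_{g'})\bigr|\le2\xi P_g\,\mathbf 1[R_g\ge s/2].$$
By (2), $|\mu_g-\mu_{g'}|\le2\xi\delta$. Moreover,
$$v_g-v_{g'}=\int(y-f(g))\bigl[(P_g-Q_g)-(P_{g'}-Q_{g'})\bigr]\,dy+\mu_{g'}\bigl(f(g')-f(g)\bigr).$$
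Thus $N_g(v_g-v_{g'})\le3\xi\delta$, and so $N_g(x_g-x_{g'})\le4\xi$.

**The correction.** Suppose that $N_g(x-x')\le4\xi$. Moving the center from $x$ to $x'$ changes $(1-N_g(y-x))_+$ by at most $4\xi$. Replacing $N_g$ by $N_{g'}$ changes it by at most a further $\lambda-1\le\xi$. Finally, $|1/V_g-1/V_{g'}|\le\xi/V_g$. Hence
$$|\beta_{g,x}-\beta_{g',x'}|\le6\xi(d+1)/V_g.$$
Apply this to both terms of the correction and include the change in $\mu$. We get
$$|c_g-c_{g'}|\le14\,\xi\delta(d+1)/V_g.$$
Wherever $c_g$ or $c_{g'}$ is nonzero, inequality (3) for $g$ or $g'$ gives
$$Q_g\ge\frac{27^{-d}}{\Lambda\lambda^dV_g}\ge\frac{27^{-d}}{4V_g}.$$
So $|c_g-c_{g'}|\le56\eta\,\xi Q_g\le\xi Q_g$ everywhere. Together with $|Q_g-Q_{g'}|\le\xi Q_g$ and $Q_g\le2\pi_g$, this yields
$$\pi_{g'}\le\pi_g+2\xi Q_g\le(1+4\xi)\,\pi_g\le\Lambda^4\pi_g.\qquad\square$$
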